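# A piecewise Gaussian approximation for the lasso in nearly linear effective dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** Lu, Liu, Yin and Zhang showed that, for fixed dimension $p$ and penalty $\lambda$, the lasso has a piecewise Gaussian limit around its population version. We obtain a finite sample counterpart in high dimensions. The lasso can be coupled with a reweighted population problem driven by one Gaussian vector. On the root-$N$ scale, the Euclidean error is $\sqrt{s/N}$ up to logarithms, where $s=1+\min(p,\lambda^{-2})$. The covariates may be discrete and dependent, and no linear model, sparsity or strict complementarity is assumed. For the normal map solution the rate is optimal up to logarithms. The unweighted approximation is valid for $s$ up to about $\sqrt N$ and can fail beyond that point, whereas the reweighted one is valid for $s$ up to about $N$.

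*Keywords:* Gaussian approximation; High dimensions; Lasso; Leverage; Normal map; Random design

## 1. Introduction

The sampling distribution of a penalized estimator determines how reliable its coefficients are. When the design is random and a linear model may be wrong, a natural reference point is the minimizer of the penalized population risk.

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent copies of $(X,Y)$, where $X=(1,X_1,\dots,X_p)^T$. Put $P(\beta)=\lambda\sum_{j=1}^p|\beta_j|$ with $\lambda>0$. The lasso estimator $\hat\beta$ solves the sample average approximation (SAA) problem

$$\min_\beta\ \frac1{2N}\sum_{i=1}^N(y_i-x_i^T\beta)^2+P(\beta),\tag{1}$$

and the population lasso parameter $\tilde\beta$ solves

$$\min_\beta\ \tfrac12E(Y-X^T\beta)^2+P(\beta).\tag{2}$$

Theorem 1 of Lu et al. (2017) shows that $\sqrt N(\hat\beta-\tilde\beta)$ converges to a piecewise linear function of a normal vector, and gives the corresponding limit for the solution of a normal map equation. Yu et al. (2020) extended the approach to other penalties. The theorem keeps $p$, $\lambda$ and the distribution fixed, and Lu et al. posed the high dimensional case as a further problem.

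Related distributional results fall into three groups.

(a) *Expansions around the population problem.* Chen and Zhang (2026, lemma S13) compare the lasso on $d$ prescribed coordinates with a Gaussian surrogate. They use the Wasserstein bound of Bonis (2020), and their errors are governed by $d^2/N$. For misspecified least squares, Chang et al. (2023) reach $d=o(N^{2/3})$ for bias-corrected scalar contrasts.

(b) *Fixed point descriptions in linear models.* These cover Gaussian designs (Bayati and Montanari, 2012; Celentano et al., 2023), independent entries (Han and Shen, 2023) and independent blocks (Lahiry and Sur, 2024). Their comparisons of the whole vector are accurate relative to the norm of the estimation error, which is much larger than $N^{-1/2}$. Bellec and Zhang (2023) treat debiased scalar contrasts under Gaussian designs.

(c) *Results under a Poincaré inequality.* Louart (2026) proves normality of scalar contrasts for quadratic penalties. Zhang et al. (2026) construct a calibrated Gaussian surrogate for non-smooth penalties and losses of bounded slope. They show that it reproduces the mean, prediction variance and prediction law. Their construction is the closest to ours.

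Our first contribution is an approximation of the whole vector $\hat\beta$ with Euclidean error $o(N^{-1/2})$. It holds for every well-conditioned sub-Gaussian design, provided that the response has a continuous component. The dimension may greatly exceed $N$, and $\lambda$ may be as small as $N^{-1/2}$ times a power of $\log(Np)$. Our second contribution is to show that the rate is nearly optimal, and that the approximation of Lu et al. must be modified when $\lambda\ll N^{-1/4}$.

The proof replaces observations one at a time by quadratic terms with Gaussian noise. Zhang et al. (2026) use a similar interpolation, and Zhai (2018) uses accumulated Gaussian noise in Lindeberg's method for sums. Here an exact formula describes the effect of one observation. A bound on sub-Gaussian cubic forms then shows that this effect is almost affine.

Section 2 gives the assumptions and the Gaussian problem, and Section 3 states the main theorem. Section 4 establishes sharpness, and Section 5 discusses limitations. Proofs are in the appendices.

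We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of an array, and $\|\cdot\|_r$ and $\|\cdot\|_{\psi_\alpha}$ for $L^r$ and Orlicz norms. Let $N\ge3$ and $\ell=\log(Np)$. Positive constants $c,C$ depend only on the constant $\kappa$ below. Both $a\lesssim a'$ and $a=\tilde O(a')$ mean $|a|\le C\ell^Ca'$. An event is *negligible* if its probability is at most $C(Np)^{-100}$.

## 2. Problem transformations

### 2.1. Assumptions and effective dimension

Fix $\kappa\ge2$. The distribution, $p$ and $\lambda$ may all change with $N$.

**Assumption 1.**

(a) $\|Y\|_{\psi_2}\le\kappa$, and $\|a^TX\|_{\psi_2}\le\kappa$ for every unit vector $a$.

(b) $\Sigma=E[XX^T]\succeq\kappa^{-1}I$.

**Assumption 2.** For some measurable function $m$, the conditional law of $Y$ given $X$ dominates $\kappa^{-1}$ times Lebesgue measure on $[m(X)-\kappa^{-1},m(X)+\kappa^{-1}]$.

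Assumption 2 permits non-linear means, heteroscedasticity and atoms. We put $s=1+\min(p,\lambda^{-2})$ and work under the condition

$$N\ge C_*\,s\,\ell^{C_*}.\tag{3}$$

The constant $C_*=C_*(\kappa)$ is chosen last. Thus every quantity shown below to be $\tilde O(\sqrt{s/N})$ may be taken to be small.

### 2.2. The normal map formulation

For $H\succeq0$, the *problem with data $(H,u)$* is to minimize $\frac12\beta^TH\beta-u^T\beta+P(\beta)$. Its optimality condition is $q:=u-H\beta\in\partial P(\beta)$. Let $\Pi$ be the proximal map of $P$, which is 1-Lipschitz. Then $z=\beta+q$ satisfies $\beta=\Pi(z)$ and the normal map equation

$$H\Pi(z)-u+z-\Pi(z)=0.$$

We write $z_N$ and $\tilde z$ for the solutions associated with (1) and (2). In our normalization, the variable used by Lu et al. is $(\beta+2q,(|\beta_j|-2\lambda)_{j\ge1})$, a coordinatewise Lipschitz function of $z$.

Suppose that $\beta,\beta'$ solve the problems with data $(H,u),(H',u')$, and that $H\succeq aI$ with $a>0$. Monotonicity of $\partial P$ gives

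$$\|\beta-\beta'\|\le a^{-1}\|u-u'-(H-H')\beta'\|.\tag{4}$$

The solution map $\Psi_H:u\mapsto\beta$ is the gradient of a convex conjugate, so $0\preceq\nabla\Psi_H\preceq a^{-1}I$ almost everywhere. These facts hold for any closed proper convex penalty. For the lasso, $\Psi_H$ is piecewise affine. Its Jacobian is almost everywhere $(H_{\mathcal A\mathcal A})^{-1}$ padded with zeros, where $\mathcal A=\{0\}\cup\operatorname{supp}(\beta)$.

### 2.3. A reweighted problem with Gaussian noise

For $J\succeq0$ and $V\succ0$, define

$$\omega(X)=\frac1{1+X^TJX/N},\qquad B=E[\omega(X)XX^T],\qquad b=E[\omega(X)XY].$$

Let $G\sim\mathcal N(0,V)$, and let $(\beta^G,q^G,z^G)$ belong to the problem with data $(B,b+G/\sqrt N)$. Equivalently,

$$\beta^G=\arg\min_\beta\Big\{\tfrac12E[\omega(X)(Y-X^T\beta)^2]-G^T\beta/\sqrt N+P(\beta)\Big\}.\tag{5}$$

With $(X,Y)$ independent of $G$, we calibrate $(J,V)$ by

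$$J=E[\nabla\Psi_B(b+G/\sqrt N)],\qquad V=\operatorname{cov}\{\omega(X)X(Y-X^T\beta^G)\}.\tag{6}$$

The weight $\omega$ plays the role of one minus a leverage, as in the leave-one-out analysis of El Karoui et al. (2013). It has to depend on $X$ because quadratic forms need not concentrate under assumption 1.

The unweighted problem has $J=0$ and $V=V_0:=\operatorname{cov}\{X(Y-X^T\tilde\beta)\}$. We denote its solutions by $(\beta^\circ,z^\circ)$.

**Lemma 1.** Suppose that assumptions 1 and 2 and condition (3) hold. For a suitable $C_0=C_0(\kappa)$, the set

$$\mathcal K=\{(J,V):J\succeq0,\ \operatorname{tr}J\le C_0s,\ C_0^{-1}I\preceq V\preceq C_0I\}$$

contains $(0,V_0)$ and a solution of (6). Every $(J,V)\in\mathcal K$ has the following properties.

(a) $\|B-\Sigma\|+\|b-E[XY]\|\le Cs/N$ and $E\|\beta^G\|^4\le C$.

(b) There is a deterministic set $T_0\supseteq\{0\}\cup\operatorname{supp}(\tilde\beta)$ with $|T_0|\le Cs$ and $|Eq_j^G|\le\lambda/2$ for $j\notin T_0$.

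(c) Outside a negligible event, $|q_j^G|\le3\lambda/4$ for all $j\notin T_0$, and $\|\beta^G-\tilde\beta\|\le C\sqrt{s\ell/N}$.

## 3. The distribution of SAA solutions in high dimensions

**Theorem 1.** Suppose that assumptions 1 and 2 and condition (3) hold. Let $(J,V)\in\mathcal K$ be any solution of (6), and let $U\subseteq\{0,\dots,p\}$ have at most $s$ elements. The sample and $G$ can be constructed on one probability space, with an event $\Omega$ whose complement is negligible, so that the following hold.

(a) On $\Omega$, problem (1) has a unique solution, and $\|\hat\beta-\tilde\beta\|\le C\sqrt{s\ell/N}$.

(b) We have

$$E\Big[\sqrt N\big\{\|\hat\beta-\beta^G\|+\|(z_N-z^G)_U\|\big\}1_\Omega\Big]\le C\ell^C\sqrt{s/N}.\tag{7}$$

Inequality (7) approximates all unit contrasts of $\hat\beta$ simultaneously on the root-$N$ scale. Its constants do not involve the smallest non-zero coefficient or the slack in the optimality conditions. If $p$ is polynomial in $N$, the error vanishes whenever $\lambda\ge N^{-1/2+\delta}$ or $p\le N^{1-\delta}$, for any fixed $\delta>0$.

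Since $G=\sqrt N(B\beta^G-b+z^G-\beta^G)$, we also obtain the counterpart of the normal pivot of Lu et al.:

$$E\big[\|\sqrt N(B\hat\beta-b+z_N-\hat\beta)_U-G_U\|\,1_\Omega\big]\lesssim\sqrt{s/N}.$$

To compare with the unweighted problem, define the metric

$$\operatorname{dist}(W,W')=\inf E\min(1,\sqrt N\|W-W'\|),$$

where the infimum is over couplings.

**Corollary 1.** Under the conditions of theorem 1,

$$\operatorname{dist}\{(\hat\beta,(z_N)_U),(\beta^\circ,z_U^\circ)\}\lesssim s/\sqrt N.$$

For a fixed distribution and fixed $\lambda$, the increments of the piecewise affine solution map near $E[XY]$ equal its directional derivative. Thus $\sqrt N(z^\circ-\tilde z)$ equals the limit variable of Lu et al., in our coordinates, except with exponentially small probability. Under our assumptions, corollary 1 therefore recovers their limit with rate $\tilde O(N^{-1/2})$.

## 4. Two examples

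In both examples $\lambda=p^{-1/2}$, so $s=p+1$. We let $N\to\infty$ with $p\ell^2/N\to0$. Assumptions 1 and 2 hold with a fixed $\kappa$.

### 4.1. Example 1: failure of the unweighted approximation

Let $X_1,\dots,X_p,\epsilon$ be independent standard normal variables, and let $Y=2\lambda\sum_{j\ge1}X_j+\epsilon$.

**Proposition 1.** If $p/\sqrt N\to\infty$, then $\operatorname{dist}(\hat\beta,\beta^\circ)\to1$.

Hence the range of corollary 1 is sharp up to logarithms, even in a Gaussian linear model.

### 4.2. Example 2: optimality of the rate

Let $X_1,\dots,X_p,Y$ be independent with a fixed common law. Take this law to be bounded, with mean 0, variance 1, third moment $\mu_3\ne0$ and a density bounded below on some interval.

**Proposition 2.** For all large $N$, every deterministic $H\succ0$ and every Gaussian vector $u$, the normal map solution $z'$ with data $(H,u)$ satisfies

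$$\operatorname{dist}(z_N,z')\ge c\,\ell^{-1}\sqrt{s/N}.$$

Thus no choice of $(B,b,V)$ improves (7) by more than logarithmic factors.

## 5. Discussion

The piecewise Gaussian form found by Lu et al. persists until the effective dimension is almost $N$, once the population problem is reweighted by leverage.

Our assumptions are stronger than those needed for their fixed-dimensional limit, which uses only fourth moments and non-singularity of a submatrix of $\Sigma$. We do not cover purely discrete responses or the regime $s\asymp N$, and the logarithmic powers have not been optimized. The calibration (6) depends on the unknown distribution. Estimating it accurately enough to construct confidence intervals is a separate problem.

## Appendix A. Proof of lemma 1

Hölder's and Minkowski's inequalities give, for any random variable $\eta$ and matrix $S\succeq0$,

$$\|E[\eta X]\|+\|E[\eta XX^T]\|\le C\|\eta\|_2,\qquad \|X^TSX\|_8\le C\operatorname{tr}S.\tag{8}$$

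In this appendix $c$ and $C$ do not depend on $C_0$. Take $(J,V)\in\mathcal K$. By (8), $\|1-\omega\|_8\le CC_0s/N$. This proves the first part of (a), and gives $B\succeq cI$ and $E[\omega^2XX^T]\succeq cI$.

Put $G_0^\sharp=G_0$ and $G_j^\sharp=(|G_j|-\lambda\sqrt N)_+$ for $j\ge1$. Since $(q^G)^T\beta^G=P(\beta^G)$,

$$(\beta^G)^TB\beta^G\le(\|b\|+\|G^\sharp\|/\sqrt N)\|\beta^G\|.$$

We have $E\|G^\sharp\|^4\le CC_0^2s^2$. This is immediate if $p\le\lambda^{-2}$. Otherwise it follows from Gaussian tails and $N\lambda^2\ge N/s$. Hence $E\|\beta^G\|^4\le C$ and $\|Eq^G\|\le C$.

If $p\le\lambda^{-2}$, let $T_0$ contain every index. Otherwise let

$$T_0=\{0\}\cup\operatorname{supp}(\tilde\beta)\cup\{j:|Eq_j^G|>\lambda/2\}.$$

By (4), $\|\tilde\beta\|\le C$. The vector $E[XY]-\Sigma\tilde\beta$ therefore has bounded norm, and its entries have modulus $\lambda$ at the non-zero slopes. This proves (b).

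Each $q_j^G$ is a $C\sqrt{C_0/N}$-Lipschitz function of a standard normal vector. Gaussian concentration gives the first part of (c). On that event $\beta^G$ is supported on $T_0$. Applying (4) on $T_0$ gives $\|\beta^G-\tilde\beta\|\le C(C_0s/N+\|G_{T_0}\|/\sqrt N)$, which proves the second part.

Let $(J',V')$ be the right-hand sides of (6). Then $J'\succeq0$, $\operatorname{tr}J'\le CE|\mathcal A|\le Cs$ and $V'\preceq CI$. Assumption 2 gives $\operatorname{var}(Y\mid X)\ge c$, so

$$V'\succeq E[\omega^2\operatorname{var}(Y\mid X)XX^T]\succeq cI.$$

The same bounds hold for $V_0$. For large $C_0$, the map $(J,V)\mapsto(J',V')$ thus sends the compact convex set $\mathcal K$ into itself. It is continuous by (4) and Stein's identity $J'=\sqrt N\,E[\beta^GG^T]V^{-1}$. Brouwer's theorem gives a fixed point. ∎

## Appendix B. Proof of theorem 1

We first prove the approximation on a deterministic set of coordinates. Section B.6 shows that the other coordinates are not selected.

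### B.1. A working model

Put $T=T_0\cup U$ and $d=|T|\le Cs$. We make three modifications.

First, we extract Gaussian noise from $Y$ by splitting, in the manner of Nummelin (1978). Let $\nu$ be the convolution of $\mathcal N(0,\tau^2)$ with the uniform law on $[-1/(2\kappa),1/(2\kappa)]$. Take $\tau^2=c/\ell\le1$ so that $\nu$ has mass at most $e^{-101\ell}$ outside $[-1/\kappa,1/\kappa]$. Its conditional law $\nu'$ on that interval has density at most $2\kappa$.

By assumption 2, the conditional law of $Y-m(X)$ contains $\nu'$ as a mixture component of weight $1/(2\kappa^2)$. Replace that component by $\nu$. The new response has the form

$$Y=Y'+\tau\chi\gamma,$$

where $\chi$ is Bernoulli with mean $1/(2\kappa^2)$ and independent of $X$, and $\gamma\sim\mathcal N(0,1)$ is independent of $(X,Y',\chi)$. It remains sub-Gaussian, since the replacement moves it by at most $2+\tau|\gamma|$.

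Second, we replace $X$ by 0 if $\|X_T\|^2>Cs\ell$. The modified sample can be coupled to equal the original outside a negligible event. Assumption 1 and (8) still hold with different constants.

Third, we restrict all problems to $T$ and add to $P$ the constraint

$$\beta\in\mathcal B=\{\beta\in\mathbb R^T:\|\beta-\tilde\beta_T\|\le C_1\sqrt{s\ell/N}\}.$$

For large $C_1$, the constraint is inactive for both the Gaussian and SAA problems outside a negligible event. For the former this is lemma 1(c). For the latter, the sample Gram matrix on $T$ is at least $cI$ with probability $1-Ce^{-cN}$. Now apply (4), and Bernstein's inequality to each coordinate of the centred average of $x_{iT}(y_i-x_i^T\tilde\beta)$.

From now on, vectors and matrices are restricted to $T$ unless an index $j\notin T$ is displayed. The maps $\Psi$ and $\Pi$ refer to the constrained penalty. Let $Z=(X,Y)$ be a fresh modified observation, including its coordinates outside $T$. Define

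$$\beta^*=\Psi_B(b+G/\sqrt N),\qquad\bar\beta=E\beta^*,\qquad\bar q=b-B\bar\beta,\qquad M=V+\bar q\bar q^T.$$

Let $\bar J=E\nabla\Psi_B(b+G/\sqrt N)$, $\bar h=X^T\bar JX/N$, $\bar\omega=(1+\bar h)^{-1}$ and $\rho^*=Y-X^T\beta^*$. Up to errors of norm $O(N^{-2})$,

$$B=E[\bar\omega XX^T],\quad \bar q=E[\bar\omega\rho^*X],\quad M=E[(\bar\omega\rho^*)^2XX^T],\quad Eq_j^G=E[\bar\omega\rho^*X_j]\ \ (j\notin T).\tag{9}$$

Indeed, these identities are exact for the original objects. By lemma 1(c), the original and restricted Gaussian solution maps agree on an open set with negligible complement. Hence $J$ and the zero-padded $\bar J$ differ by at most $Ce^{-100\ell}$ in operator norm. All other changes occur on negligible events, so Hölder's inequality and lemma 1(a) give (9).

### B.2. Intermediate problems

Let $G_1,\dots,G_N$ now denote independent $\mathcal N(0,V)$ vectors. For $0\le k\le N$, *problem $k$* has data

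$$\frac1N\Big\{\sum_{i\le k}(B,\ b+G_i)+\sum_{i>k}(x_ix_i^T,\ x_iy_i)\Big\}.$$

Call its solutions $(\beta^{(k)},z^{(k)})$, using the minimizer of least norm when necessary. Problem 0 is the SAA problem, and problem $N$ has the law of the Gaussian problem. Crudely, $E\|z^{(k)}\|^2\le CN^2$.

Deleting summand $k$ from problem $k-1$ or from problem $k$ gives the same problem. Let $H_k$ be its matrix and $\beta^{-k}$ its solution. Given $\mathcal F_k=\sigma\{(x_i,y_i',\chi_i):i>k\}$, which includes all covariates of these observations, its linear coefficient is normal with covariance $K_k/N$, where

$$K_k=\frac1N\Big\{(k-1)V+\tau^2\sum_{i>k}\chi_ix_ix_i^T\Big\}.$$

Take $\sigma^2=c/\ell$ with $c$ small. By Bernstein's inequality and a net of the unit sphere, the event

$$\mathcal G_k=\{K_k\succeq2\sigma^2I,\ cI\preceq H_k\preceq CI\}$$

has probability at least $1-Ce^{-cN}$. On $\mathcal G_k$, represent the conditionally centred linear coefficient as

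$$N^{-1/2}\{\sigma g+\sigma g'+(K_k-2\sigma^2I)^{1/2}g''\},\tag{10}$$

with independent standard normal vectors $g,g',g''$. We shall integrate over $g$ and retain $g'$ in the test function.

To define the law of $(g',z^{(k)})$ for every $k$, condition on $\mathcal F_k$. If the linear coefficient of problem $k$ has covariance at least $\sigma^2I/N$, write it as $\sigma g'/\sqrt N$ plus an independent normal vector. Otherwise take $g'$ independent of everything. On $\mathcal G_k$, representation (10) realizes this law for both problems $k-1$ and $k$.

Define

$$D=\max_k\sup_F|EF(g',z^{(k)})-EF(g',z^{(N)})|,$$

where $F$ ranges over measurable functions that are 1-Lipschitz in $z$ and vanish at $z=0$. This quantity is finite. We shall prove that $D\lesssim\sqrt s/N$.

### B.3. The effect of one summand

Fix $u$ and $cI\preceq H\preceq CI$. Let $\beta(w)$ and $z(w)$ belong to the data $(H,u+\sigma w/\sqrt N)$, and put $\mathcal J(w)=\nabla\Psi_H(u+\sigma w/\sqrt N)$. Define

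$$\varepsilon=\frac1{\sigma\sqrt N},\qquad\xi=\varepsilon X,\qquad\rho(w)=Y-X^T\beta(w),\qquad h(w)=\frac{X^T\mathcal J(w)X}N.$$

The derivative of $\rho$ in direction $\xi$ is $-h\le0$. Thus $a\mapsto a-\rho(g+a\xi)$ increases at rate at least 1. Its unique zero $\rho_+$ satisfies $|\rho_+|\le|\rho(g)|$. By the optimality conditions, adding the observation $Z$ changes $z(g)$ to $z(g+\rho_+\xi)$, and $\rho_+$ is the fitted residual of $Z$.

For $\theta\in\mathbb R^d$ and $\beta\in\mathcal B$, put $t=X^T\theta$, $\rho=Y-X^T\beta$ and

$$\mathcal E(a)=\exp(at-a^2\|\xi\|^2/2),\qquad R(t,\rho)=\int_0^\rho\mathcal E(a)\,da.$$

Define the deterministic smooth functions

$$\Xi(\theta,\beta)=E_Z[XR],\qquad\Lambda(\theta,\beta)=\bar q-B(\beta-\bar\beta)+\tfrac12M\theta.$$

The partial derivatives of $R$ of orders 0 to 2, and of $\rho R$ of orders 0 and 1, are bounded by $C(1+|t|+|\rho|)^3e^{|t\rho|}$. Let $\theta=\varepsilon g$, and let $\beta\in\mathcal B$ be random with $(g,\beta)$ independent of $Z$. Then $\|\rho\|_{\psi_2}\le C$ and $\|t\|_{\psi_2}\lesssim\sqrt{s/N}$. Hence $\|t\rho\|_{\psi_1}$ is small, and

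$$\|(1+|t|+|\rho|)^3e^{|t\rho|}\|_4\le C.\tag{11}$$

The same holds for fixed $\beta\in\mathcal B$ and fixed $\|\theta\|\le\theta_0:=C\varepsilon\sqrt{s\ell}$. We choose this last constant so that $\{\|\varepsilon g\|>\theta_0\}$ is negligible.

In the next two lemmas, $(\theta,\beta)=(\varepsilon g,\beta(g))$.

**Lemma 2.** Fix $Z$. For measurable $\phi(w,a)$ that is bounded when $a$ is bounded,

$$E_g\int_0^{\rho_+}\phi(g+a\xi,a)\,da=E_g\int_0^{\rho(g)}\phi(g,a)\mathcal E(a)\,da.\tag{12}$$

Also $E_g[(1+h(g))\mathcal E(\rho(g))]=1$. Consequently, for Lipschitz $f$,

$$E_{g,Z}f(g+\rho_+\xi)-Ef(g)=\varepsilon E[\nabla f(g)^T\Xi(\theta,\beta)].\tag{13}$$

*Proof.* By monotonicity, $0<a<\rho_+$ if and only if $0<a<\rho(g+a\xi)$, and similarly for negative $a$. The density of $g+a\xi$ relative to that of $g$ is $\mathcal E(a)$. Fubini's theorem gives (12).

For the second identity, change variables by $w\mapsto w-\rho(w)\xi$. This map is a bijection on each line parallel to $\xi$, with derivative $1+h$. For (13), take $\phi(w,a)=\nabla f(w)^T\xi$ and average over $Z$. ∎

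Adding a Gaussian summand instead changes $z(g)$ to $z(w_+)$, where $w_+$ is the fixed point of the contraction $w\mapsto g+\varepsilon\{G_k+b-B\beta(w)\}$.

**Lemma 3.** For every 1-Lipschitz $f$,

$$Ef(w_+)-Ef(g)=\varepsilon E[\nabla f(g)^T\Lambda(\theta,\beta)]+\tilde O(\sqrt s\,N^{-3/2}).$$

*Proof.* In the equation for $w_+$, replace $g+\varepsilon G_k$ by $(I+\varepsilon^2V)^{1/2}g$, which has the same law. Put

$$\mu=\varepsilon\bar q,\qquad v(w)=\tfrac12\varepsilon^2Vw-\varepsilon B\{\beta(w)-\bar\beta\}.$$

Both terms of $v$ are $\tilde O(1/N)$-Lipschitz. Since $\beta(g),\bar\beta\in\mathcal B$, we have $E\|v(g)\|^2\lesssim s/N^2$. Also $E\|w_+-g\|^2\lesssim1/N$. It follows that $w_+=g+\mu+v(g)+\tilde O(N^{-3/2})$ in $L^2$.

Let $g_a=g+\mu+av(g)$ for $0\le a\le1$. By change of variables and Gaussian integration by parts, its Kullback–Leibler divergence from $g$ is

$$\mathrm{KL}=E\big[\tfrac12\|\mu+av\|^2+a\operatorname{tr}\nabla v-\log\det(I+a\nabla v)\big]\le E\big[\tfrac12\|\mu+av\|^2+\|\nabla v\|_F^2\big]\lesssim1/N.$$

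Put $\psi=\nabla f^Tv$. The squared Hellinger distance is at most KL, so Cauchy–Schwarz gives

$$|E\psi(g_a)-E\psi(g)|\le\sqrt{\mathrm{KL}}\,\{\|\psi(g_a)\|_2+\|\psi(g)\|_2\}\lesssim\sqrt s\,N^{-3/2}.$$

Since $v(g_a)-v(g)=\tilde O(N^{-3/2})$ in $L^2$,

$$Ef(g_1)-Ef(g+\mu)=\int_0^1E[\nabla f(g_a)^Tv(g)]\,da=E\psi(g)+\tilde O(\sqrt s\,N^{-3/2}).$$

Finally,

$$\begin{aligned}Ef(g+\mu)-Ef(g)&=E\Big[\nabla f(g)^T\mu\int_0^1e^{a\mu^Tg-a^2\|\mu\|^2/2}\,da\Big]\\&=E[\nabla f(g)^T\mu(1+\tfrac12\mu^Tg)]+O(\|\mu\|^3).\end{aligned}$$

The result follows because $\mu+v(g)+\frac12\mu\mu^Tg=\varepsilon\Lambda$. ∎

### B.4. Agreement of the two effects

We use two known bounds. The first is Talagrand's comparison theorem: if $\|a^TX\|_{\psi_2}\le K\|a\|$ for all $a$, every seminorm $n$ satisfies $\|n(X)\|_8\le CK\,En(g)$ (Vershynin, 2018, theorems 8.5.5 and 8.6.1). The second is that symmetric $d\times d$ matrices $A_j$ satisfy $E\|\sum g_jA_j\|\le\{2\log(2d)\|\sum A_j^2\|\}^{1/2}$ (Tropp, 2015, theorem 4.1.1).

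**Lemma 4.** Every trilinear form $A$ on $\mathbb R^d$ satisfies

$$\|A(X,X,X)\|_4\le C\sqrt{d\log(2d)}\,\|A\|_F.$$

Consequently, $\|E[\eta X^{\otimes3}]\|_F\lesssim\sqrt s\,\|\eta\|_2$ for every random variable $\eta$.

*Proof.* We may take $A$ symmetric with $\|A\|_F=1$. Let $A_j$ be its matrix slices, and put

$$S=I+d\sum_jA_j^2,\qquad\tilde A_j=S^{-1/2}A_jS^{-1/2}.$$

Then $\operatorname{tr}S=2d$. Since $S^{-1}\preceq I$, we have $\sum\tilde A_j^2\preceq I/d$. Moreover,

$$|A(X,X,X)|\le\Big\|\sum_jX_j\tilde A_j\Big\|\,X^TSX.$$

By the two cited bounds, the first factor has $L^8$ norm at most $C\sqrt{\log(2d)/d}$. By (8), the second has $L^8$ norm at most $Cd$. Hölder's inequality gives the first claim, and duality gives the second. ∎

Write $G=\sigma g+(V-\sigma^2I)^{1/2}g''$, $\Gamma=(g,g'')$ and $\vartheta=(\varepsilon g,\beta^*)$. Then $\vartheta$ has the law of $(\varepsilon g',\beta^{(N)})$, and it is an $\tilde O(N^{-1/2})$-Lipschitz function of $\Gamma$. Put $\Delta=\|\Xi-\Lambda\|$, and $\Xi_j=E_Z[X_jR]$ for $j\notin T$.

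**Lemma 5.** We have $E\Delta(\vartheta)\lesssim\sqrt s/N$, and $|E\Xi_j(\vartheta)-Eq_j^G|\lesssim\sqrt s/N$ for $j\notin T$.

*Proof. Step 1: $\Xi$ is almost affine.* Each block of $\nabla^2\Xi$ is $\pm E_Z[(\partial^2R)X^{\otimes3}]$. Lemma 4 and (11) give $E\|\nabla^2\Xi(\vartheta)\|_F^2\lesssim s$. Two applications of the Gaussian Poincaré inequality yield

$$E\|\Xi-E\Xi-(E\nabla\Xi)(\vartheta-E\vartheta)\|^2\lesssim\frac1NE\|\nabla\Xi-E\nabla\Xi\|_F^2\lesssim\frac s{N^2}.\tag{14}$$

*Step 2: $h$ may be replaced by $\bar h$.* Here $\mathcal J=\nabla\Psi_B(b+G/\sqrt N)$, so $E_\Gamma h=\bar h$. With subscripts denoting partial derivatives, we claim that

$$\|\operatorname{cov}_\Gamma(\varphi,h)\|_{L^2(Z)}\lesssim sN^{-3/2}\qquad\text{for }\varphi\in\{R,R_t,R_\rho,\rho R\}.\tag{15}$$

The Poincaré inequality and Riesz representation, as in Courtade et al. (2019), give vector fields $S_{ij}(\Gamma)$ such that

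$$\operatorname{cov}(\psi,\mathcal J_{ij})=E[S_{ij}^T\nabla\psi],\qquad E\|S_{ij}\|^2\le\operatorname{var}(\mathcal J_{ij}),$$

for all $\psi$ in the Gaussian Sobolev space. In particular, $\sum_{ij}E\|S_{ij}\|^2\le Cd$. The chain rule gives

$$\operatorname{cov}_\Gamma(\varphi,h)=N^{-1}E_\Gamma[\varphi_tA(X,X,X)-\varphi_\rho A'(X,X,X)],$$

where $A_{ij\cdot}=(\nabla_\Gamma\theta)S_{ij}$ and $A'_{ij\cdot}=(\nabla_\Gamma\beta^*)S_{ij}$. These tensors do not depend on $Z$, and $E(\|A\|_F^2+\|A'\|_F^2)\lesssim s/N$. Minkowski's and Hölder's inequalities, lemma 4 and (11) prove (15).

*Step 3: the coefficients.* Put $m_0=E_\Gamma R$, $m_1=E_\Gamma R_t$ and $m_2=E_\Gamma R_\rho$. Apply (12), conditionally on $g''$, with $\phi$ equal in turn to $1$, $2a$, $h$, $2\rho h$ and $\rho-ah$. Since $\rho(g+\rho_+\xi)=\rho_+$, we obtain

$$\begin{gathered}E_\Gamma\rho_+=m_0,\qquad E_\Gamma\rho_+^2=2m_1,\qquad E_\Gamma(\rho-\rho_+)=E_\Gamma[hR],\\E_\Gamma(\rho^2-\rho_+^2)=2E_\Gamma[h\rho R],\qquad E_\Gamma\rho_+^2=E_\Gamma[\rho R]-E_\Gamma[hR_t].\end{gathered}$$

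Here $\rho=\rho^*$. Lemma 2 also gives $E_\Gamma[(1+h)R_\rho]=1$.

Write $\simeq$ for equality up to $\tilde O(sN^{-3/2})$ in $L^2(Z)$. By (15) and $0\le\bar h\le1$,

$$\begin{gathered}(1+\bar h)m_0\simeq E_\Gamma\rho^*,\qquad(1+\bar h)m_2\simeq1,\\E_\Gamma[\rho R]\simeq(2+\bar h)m_1,\qquad E_\Gamma(\rho^*)^2-2m_1\simeq2\bar h(2+\bar h)m_1.\end{gathered}$$

Therefore

$$m_0\simeq\bar\omega E_\Gamma\rho^*,\qquad m_1\simeq\tfrac12\bar\omega^2E_\Gamma(\rho^*)^2,\qquad m_2\simeq\bar\omega.$$

Now $E\Xi=E[m_0X]$, $E\nabla_\theta\Xi=E[m_1XX^T]$, $E\nabla_\beta\Xi=-E[m_2XX^T]$ and $E\Xi_j=E[m_0X_j]$. By (8) and (9), these are within $\tilde O(sN^{-3/2})$ of $\bar q$, $M/2$, $-B$ and $Eq_j^G$ respectively. Since $sN^{-3/2}\le\sqrt s/N$ and $E\|\vartheta-E\vartheta\|\le1$, the lemma follows from (14). ∎

### B.5. Summing the replacements

On $\mathcal G_k$, condition on $(\mathcal F_k,g',g'')$. The function $f(w)=F(g',z(w))$ is $C\sigma/\sqrt N$-Lipschitz. By (13) and lemma 3,

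$$|EF(g',z^{(k-1)})-EF(g',z^{(k)})|\le\frac CNE[\Delta(\varepsilon g,\beta^{-k})1_{\mathcal G_k}]+\tilde O(\sqrt s/N^2).\tag{16}$$

The last term includes the exponentially small contribution of $\mathcal G_k^c$.

We next transfer lemma 5 to the intermediate problems. Suppose that $\phi(\theta,\cdot)$ is $L$-Lipschitz on $\mathcal B$ for $\|\theta\|\le\theta_0$, and that $E\phi(\varepsilon g,\beta)^2\le C$ for every random $\beta\in\mathcal B$. Then

$$|E[\phi(\varepsilon g,\beta^{-k})1_{\mathcal G_k}]-E\phi(\vartheta)|\lesssim L(D+\sqrt s/N)+N^{-2}.\tag{17}$$

To prove this, exchange $g$ and $g'$, which enter (10) symmetrically. Multiplying $\phi$ by $1\{\|\theta\|\le\theta_0\}$ costs $O(N^{-2})$. By (4), $E[\|\beta^{(k)}-\beta^{-k}\|1_{\mathcal G_k}]\le C\sqrt s/N$, so we may replace $\beta^{-k}$ by $\beta^{(k)}$. Removing $1_{\mathcal G_k}$ costs $O(N^{-2})$. Finally, $\beta^{(k)}=\Pi(z^{(k)})$, so the definition of $D$ applies after subtracting the value at $z=0$. That value has the same expectation in problems $k$ and $N$.

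For $\|\theta\|\le\theta_0$, relations (8), (9) and (11) give

$$\|\nabla_\beta(\Xi-\Lambda)\|=\|B-E_Z[\mathcal E(\rho)XX^T]\|\lesssim\sqrt{s/N}.$$

Here we used $1-\bar\omega\lesssim s/N$ and $|\mathcal E(\rho)-1|\le(|t\rho|+\rho^2\|\xi\|^2)e^{|t\rho|}$. The second moment condition follows from (8) and (11). Thus (17) applies to $\Delta$ with $L\lesssim\sqrt{s/N}$.

Summing (16) and using lemma 5 gives

$$D\lesssim\sqrt s/N+\sqrt{s/N}\,D.$$

By (3), the last term can be absorbed. Hence

$$D\lesssim\sqrt s/N.\tag{18}$$

### B.6. The excluded variables

We check that the restricted solution solves the full problem, as in the witness construction of Wainwright (2009). Fix $j\notin T$ and put

$$Q=\frac1N\sum_ix_{ij}(y_i-x_i^T\beta^{(0)}).$$

By symmetry of the observations and (12) with $\phi=1$,

$$EQ=E[\Xi_j(\varepsilon g,\beta^{-1})1_{\mathcal G_1}]+O(N^{-2}).$$

By (8) and (11), inequality (17) applies to $\Xi_j$ with $L\le C$. Together with (18) and lemma 5, it gives

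$$|EQ-Eq_j^G|\lesssim\sqrt s/N.\tag{19}$$

To bound the fluctuations of $Q$, put

$$r=101\ell,\qquad Q_1=\frac1N\sum_{i>1}x_{ij}(y_i-x_i^T\beta^{-1}),\qquad v=\frac1N\sum_{i>1}x_{ij}x_i.$$

The variable $Q_1$ does not depend on observation 1. By symmetry, every Doob martingale difference of $Q$ has $L^r$ norm at most $2\|Q-Q_1\|_r$. Burkholder's inequality yields

$$\|Q-EQ\|_r\le2r\sqrt N\,\|Q-Q_1\|_r.\tag{20}$$

Use the notation of section B.3 with $Z=(x_1,y_1)$, and let $a_0=C\ell$. On $\mathcal G_1\cap\{|\rho(g)|\le a_0\}$,

$$N|Q-Q_1|\le a_0|X_j|+\int_{-a_0}^{a_0}|v^T\mathcal J(g+a\xi)X|\,da.$$

For $|a|\le a_0$, we have $E\mathcal E(a)^2=Ee^{a^2\|\xi\|^2}\le e$. A Gaussian shift and Cauchy–Schwarz therefore give

$$\|v^T\mathcal J(g+a\xi)X\,1_{\mathcal G_1}\|_r\le C\|v^T\mathcal J(g)X\,1_{\mathcal G_1}\|_{2r}\lesssim1.$$

The last bound holds because $X$ is independent of $(v,\mathcal J(g),\mathcal G_1)$, and $\|v\|^2\le CN^{-1}\sum_{i>1}x_{ij}^2$ on $\mathcal G_1$.

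The complementary event has probability at most $Ce^{-ca_0^2}+Ce^{-cN}$, and crudely $\|Q-Q_1\|_{2r}\lesssim N$. If the constant in $a_0$ is large, Hölder's inequality bounds its contribution by $\tilde O(1/N)$. Hence $\|Q-Q_1\|_r\lesssim1/N$.

By (20) and Markov's inequality, $|Q-EQ|\lesssim N^{-1/2}$ except with probability $e^{-101\ell}$. Combine this with (19), lemma 1(b) and a union bound. Outside a negligible event,

$$|Q|\le\lambda/2+\tilde O(N^{-1/2})<\lambda\qquad\text{for every }j\notin T.$$

The last inequality follows from (3), because excluded indices exist only when $s\ge\lambda^{-2}$.

### B.7. Construction of the coupling

By Kantorovich–Rubinstein duality and (18), there is a coupling with $E\|z^{(0)}-z^{(N)}\|\lesssim\sqrt s/N$. Extend it, using regular conditional distributions, to the modified sample, the original sample and the full vector $G$.

Let $\Omega$ be the event on which the two samples agree, both ball constraints are inactive, the sample Gram matrix on $T$ is positive definite, and the conclusions of lemma 1(c) and section B.6 hold. Its complement is negligible.

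On $\Omega$, the vector $\beta^{(0)}$, padded with zeros, satisfies the optimality conditions of (1). All minimizers share the same fitted values, so the strict inequalities force them to vanish outside $T$. Positive definiteness then gives uniqueness. Part (a) follows from $\beta^{(0)}\in\mathcal B$.

On the same event, $(z_N)_T=z^{(0)}$, $(z^G)_T=z^{(N)}$ and $\|\hat\beta-\beta^G\|\le\|z^{(0)}-z^{(N)}\|$. This proves (7). ∎

## Appendix C. Remaining proofs

We return to the original model and notation.

### C.1. Proof of corollary 1

Let $T$ be the union of $U$ and the sets supplied by lemma 1 for $(J,V)$ and $(0,V_0)$. Both Gaussian solutions are supported on $T$ outside a negligible event.

Since $E\|\beta^G-\tilde\beta\|^2\lesssim s/N$ and $\|1-\omega\|_8\le Cs/N$, equation (6) gives $\|V-V_0\|\lesssim\sqrt{s/N}$. Couple the two noise vectors on $T$ as $(V_{TT})^{1/2}g$ and $((V_0)_{TT})^{1/2}g$. Both covariances are at least $cI$, so their expected distance is $\tilde O(s/\sqrt N)$. The result follows from lemma 1(a), inequality (4) on $T$ and theorem 1. ∎

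### C.2. Proof of proposition 1

Consider slopes only, and let $a=p^{-1/2}(1,\dots,1)^T$. Then $\tilde\beta=a$. Let $S$ be the centred sample covariance matrix, with divisor $N$. The vector

$$2a-S^{-1}a+\eta,$$

where the least squares error $\eta$ is conditionally $\mathcal N(0,S^{-1}/N)$, solves the lasso whenever all its entries are positive.

We have $\|S^{-1}-I\|=O_P(\sqrt{p/N})$. The component of $S^{-1}a$ orthogonal to $a$ is rotationally invariant in $a^\perp$. Hence

$$\|S^{-1}a-a\|_\infty+\|\eta\|_\infty=O_P(\sqrt{\ell/N})=o_P(\lambda),$$

and positivity holds with probability tending to 1. The Wishart identity $a^TS^{-1}a\sim N/\chi^2_{N-p}$ now gives

$$\sqrt N\,a^T(\hat\beta-\tilde\beta)=-\frac{p\sqrt N}{N-p}+O_P(1).$$

In contrast, $\beta^\circ=a+G/\sqrt N$ with probability tending to 1, where $G$ has bounded covariance. Thus $\sqrt N\,a^T(\beta^\circ-\tilde\beta)=O_P(1)$. The two laws separate when $p/\sqrt N\to\infty$. ∎

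### C.3. Proof of proposition 2

Put $a_i=(y_i-\bar y)/\sqrt N$ and $W_j=\sum_ia_ix_{ij}$ for $j\ge1$. Given the responses, the $W_j$ are independent, centred and uniformly sub-Gaussian. Outside a negligible event, $\|W\|_\infty<\lambda\sqrt N-1$. On that event no slope is selected, and $\sqrt N(z_N)_j=W_j$.

Let $d_1$ denote $\operatorname{dist}$ without the factor $\sqrt N$, and put $\delta=\operatorname{dist}(z_N,z')+N^{-10}$. We may assume that $\delta$ is below a small constant. With probability at least $1-C\delta$, we have $|z_j'|<\lambda$ for all $j\ge1$. On this event only the intercept is fitted, so $z'$ is a fixed affine function of $u$. Hence $d_1(W,\zeta)\le C\delta$ for some Gaussian vector $\zeta$. By symmetry of $\zeta$ about its mean $\mu$,

$$d_1(W,2\mu-W)\le C\delta.\tag{21}$$

We use a simple truncation bound. Suppose that $F$ is 1-Lipschitz and that $F(W),F(W')$ have bounded $\psi_2$-norms. Truncating at $C\sqrt\ell$ gives

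$$|EF(W)-EF(W')|\le C\sqrt\ell\,d_1(W,W')+N^{-10}.\tag{22}$$

Projection of (21) on the direction of $\mu$ shows first that $\|\mu\|\le C$. Applying (22) to this projection then gives $\|\mu\|\le C\sqrt\ell\,\delta$. Therefore $d_1(W,-W)\le C\sqrt\ell\,\delta$.

Expansion of the characteristic function gives, uniformly in the responses,

$$E[\sin W_1\mid y_1,\dots,y_N]=-\frac{\mu_3}6\,e^{-\sum a_i^2/2}\sum_ia_i^3+O(1/N).$$

This is $O(N^{-1/2})$, and dominated convergence gives $\sqrt N\,E\sin W_1\to-\mu_3^2e^{-1/2}/6\ne0$.

The function $F(w)=p^{-1/2}\sum_j\sin w_j$ is odd and 1-Lipschitz. By the conditional Hoeffding inequality and the preceding bound on its conditional mean, $F(W)$ has bounded $\psi_2$-norm. Applying (22) with $W'=-W$ yields

$$c\sqrt{p/N}\le2|EF(W)|\le C\ell\delta,$$

which proves the proposition. ∎
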